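# Minimax-Optimal Correction of Noisy Labels from the Ranks of a Noisy Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels gathered at scale contain errors, and a common remedy is to let a classifier trained on such labels judge them. Zheng et al. (2020) justified this by bounding the probability that a correct label receives low confidence. Their bound needs a uniformly accurate classifier and a threshold computed from the noise rates, and it does not control the wrong labels that pass the test. In this paper we bound the total fraction of wrong labels after correction, for any number of classes. The classifier need only be accurate on average, after an unknown monotone transformation of each confidence. The algorithm uses only ranks and has no tuning parameter. If every class has some nearly unambiguous examples, it needs no noise rates either. Matching lower bounds determine the minimax correction error, up to constants, for every fixed number of classes.

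## 1. Introduction

Two families of methods are widely used against label noise. The first models the noise by a transition matrix and adjusts the loss (Natarajan et al., 2013; Patrini et al., 2017). The second examines individual data, and drops or replaces a label when a *noisy classifier*, trained on corrupted labels, disagrees with it (Han et al., 2018).

Zheng et al. (2020) gave a theorem for the second family. Let the classifier $f$ be within $\epsilon$ of the noisy conditional probability at every point, and assume the Tsybakov condition with constants $C,\lambda$. They showed that, for a threshold determined by the noise rates, the probability that a label is correct and yet falls below the threshold is at most $C[O(\epsilon)]^\lambda$.

This leaves three gaps. First, one badly predicted point makes $\epsilon$ large, and so does overconfidence. Second, the threshold is unknown. Third, only one kind of mistake is controlled. Their guarantee for likelihood ratio correction does not close the last gap, since it contains a term $\Psi$ that can be a constant when $\epsilon=0$ (Remark 1).

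We close all three gaps. From now on, $\epsilon$ is an $L_p$ error measured after the best monotone transformation of each confidence. There are $n$ labels to correct and $K$ classes, and an exponent $\gamma$ describes how scarce the nearly unambiguous examples are. For fixed $K$, the smallest achievable worst-case fraction of wrong labels has order

$$
\epsilon^{\frac{p\lambda}{p+\max(\lambda,\gamma)}}+n^{-\frac{\lambda}{d+\lambda}}+n^{-\frac{\lambda}{2+\gamma}},
\qquad d=\begin{cases}2,&K=2,\\3,&K\ge3.\end{cases}
$$

The paper makes two contributions:

- We prove a bound on all correction mistakes for a rank-based algorithm that is given neither the transition matrix nor any of $\epsilon,p,\lambda,\gamma$.
- We prove that each term above is necessary. The algorithm loses a logarithmic factor in the last term. This factor can be removed when the parameters are known, and cannot be removed adaptively when that term dominates.

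### 1.1 Related Work

The closest work is Zheng et al. (2020), whose setting and notion of a correct label we adopt. Y. Zhang et al. (2021) analyze repeated correction under feature-dependent noise, with infinite data and a pointwise accuracy assumption. Zhu et al. (2024) give nearly matching excess risk bounds for feature-dependent noise. We treat class-conditional noise only.

When the transition matrix is known and the classifier is calibrated, one can invert the matrix (M. Zhang et al., 2021). The $L_p$ comparison argument of Audibert and Tsybakov (2007) then gives the rate $\epsilon^{p\lambda/(p+\lambda)}$. We do not claim that special case as new.

An unknown matrix requires an identifying assumption (Scott et al., 2013), and is usually estimated from the extremes of a classifier (Menon et al., 2015; Patrini et al., 2017). Reeve and Kabán (2019) estimate these extremes by lower confidence bounds. For two classes and Hölder conditional probabilities, they obtain minimax rates up to logarithms and show that unknown noise can slow the rate. Garg et al. (2021) apply confidence bounds to the level sets of a score. De Juan et al. (2026) estimate a multiclass matrix from label frequencies on such sets. They bound its error using a ranking excess risk, and note a rate that is $n^{-1/(2+\gamma)}$ in our notation. Our matrix estimator combines these ideas. What we add is the resulting error of the corrected labels, and its optimality for an arbitrary imperfect classifier.

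Recalibrating each class by isotonic regression is due to Zadrozny and Elkan (2002), and the $n^{-1/3}$ rate of isotonic regression is classical (see C.-H. Zhang, 2002). Narasimhan and Agarwal (2013) convert binary rankers into classifiers and probability estimates. Ushio et al. (2026) use isotonic regression on monotonically distorted soft labels. Our proofs need a count of the large errors of a misspecified isotonic fit, which Lemma 1 provides.

Our lower bounds treat the classifier as a black box, following Balakrishnan et al. (2023). They use the methods of Assouad and Le Cam (see Tsybakov, 2009). The idea of moving the decision threshold through a rare extreme region comes from Reeve and Kabán (2019). The adaptation bound follows the reasoning of Brown and Low (1996).

## 2. The Main Theorem: Probing Label Purity Using Only Ranks

We first fix notation and define two statistics of the ranks. We then prove the main theorem for two classes, extend it to many classes, and show that it is tight.

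### 2.1 Preliminaries and Assumptions

Let $(x,y)\sim D$, where $y$ takes $K$ values, and let $\eta_j(x)=\Pr(y=j\mid x)$. The *correct label* of $x$ is the Bayes prediction $h^*(x)=\arg\max_j\eta_j(x)$. The margin $\mu(x)$ is the gap between the two largest entries of $\eta(x)$. Put $M(t)=\Pr[\mu(x)\le t]$.

**Assumption 1 (Tsybakov condition).** There are $C,\lambda>0$ with $M(t)\le Ct^\lambda$ for all $t>0$.

The version restricted to $t\le t_0$ implies this one with constant $\max(C,t_0^{-\lambda})$.

**The noisy label setting.** The transition matrix $T$ has entries $\tau_{jk}=\Pr(\tilde y=k\mid y=j,x)$, which do not depend on $x$. The noisy conditional probability is $\tilde\eta=T^\top\eta$. We observe i.i.d. pairs $(x_i,\tilde y_i)$, $i\le n$, and a fixed classifier with real-valued confidences $f_j(x)$. A procedure outputs labels $\hat y_i$, and its error is

$$
\mathrm{Err}=\frac1n\sum_{i=1}^n\Pr[\hat y_i\ne h^*(x_i)].
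$$

This counts correct labels that are changed, wrong labels that are kept, and wrong labels that are replaced by other wrong labels.

For nondecreasing functions $g_j:\mathbb R\to[0,1]$, write $e_j(x)=|g_j(f_j(x))-\tilde\eta_j(x)|$. The procedure does not know the $g_j$.

**Assumption 2 (Accuracy up to monotone transformations).** For some such $g_j$ and some $p\in[1,\infty]$, we have $(\sum_j\mathbb E\,e_j^p)^{1/p}\le\epsilon$.

For $p=\infty$ this means $\max_je_j\le\epsilon$ almost surely, and ratios such as $p/(p+\lambda)$ are read as $1$. The hypothesis of Zheng et al. is the case where $p=\infty$ and each $g_j$ is the identity on $[0,1]$.

The last assumption is used only when $T$ is unknown. Let $a=\min_{k\ne j}(\tau_{jj}-\tau_{kj})$.

**Assumption 3 (Nearly unambiguous examples).** We have $a>0$, and there are $c\in(0,1]$ and $\gamma\ge0$ such that $\Pr[\eta_j(x)\ge1-t]\ge ct^\gamma/K$ for all $j$ and all $t\in(0,1]$.

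Some condition of this kind is needed. With labels $\{0,1\}$, the function $\tilde\eta_1\equiv0.45$ arises from $\eta_1\equiv0.45$ without noise. It also arises from $\eta_1\equiv0.75$ with $\tau_{01}=0$ and $\tau_{10}=0.4$. The correct labels in these two models are opposite.

Our general bounds are stated through $M$ and two more functions:

$$
A(t)=\frac1t\sum_j\mathbb E\,(e_j-t)_+,\qquad \psi(t)=\min_j\Pr[\tilde\eta_j(x)\ge\tau_{jj}-t].
$$

Assumption 2 gives $A(t)\le(\epsilon/t)^p$ for finite $p$. For $p=\infty$ it gives $A(t)=0$ when $t\ge\epsilon$. Since $\tilde\eta_j\ge\tau_{jj}\eta_j$, Assumption 3 gives $\psi(t)\ge ct^\gamma/K$ for $t\le1$.

**Two statistics of the ranks.** A *top set* of class $j$ is a set of the form $\{i:f_j(x_i)\ge z\}$. For a nonempty index set $U$, let $F_k(U)$ be the fraction of its labels equal to $k$. Let $\bar F_k(U)$ be the average of $\tilde\eta_k(x_i)$ over $U$. Put $\ell=\log(2Kn)$ and $b(U)=\sqrt{\ell/|U|}$.

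- The *recalibrated confidence* $\hat q_j$ is the least squares fit to the indicators $\mathbf 1\{\tilde y_i=j\}$ among nondecreasing functions of $f_j(x_i)$. Its values lie in $[0,1]$.
- Let $U_j$ maximize $F_j(U)-2b(U)$ over the nonempty top sets of class $j$. The *estimated matrix* $\hat T$ has entries $\hat\tau_{jk}=F_k(U_j)$. If $T$ is known, we set $\hat T=T$ instead.

We call $t\in(0,1]$ *admissible* if

$$
\psi(t)\ge2A(t)+\frac{2\ell}{nt^2}.\tag{1}
$$

At an admissible scale, the nearly unambiguous examples outweigh both the classifier's errors and the sampling error.

### 2.2 The Main Theorem

Let the labels be $\{0,1\}$, so that $a=1-\tau_{01}-\tau_{10}$. The corrected label is

$$
\hat y_i=\mathbf 1\{\hat q_1(x_i)>\hat\Delta\},\qquad\hat\Delta=\frac{1+\hat\tau_{11}-\hat\tau_{00}}2.\tag{2}
$$

**Theorem 1.** *Let $K=2$ and $a>0$. For any nondecreasing $g_j$ and any admissible $t$, rule (2) satisfies*

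$$
\mathrm{Err}\le M(30t/a)+5A(t)+\frac3{nt^2}.\tag{3}
$$

*In particular, under Assumptions 1–3,*

$$
\mathrm{Err}\lesssim\Big(\frac\epsilon a\Big)^{\frac{p\lambda}{p+\max(\lambda,\gamma)}}+\Big(\frac1{na^2}\Big)^{\frac\lambda{2+\lambda}}+\Big(\frac\ell{na^2}\Big)^{\frac\lambda{2+\gamma}},\tag{4}
$$

*with a constant depending only on $C,c,\lambda$. If $T$ is known, (3) holds for every $t\in(0,1]$. Assumptions 1 and 2 alone then give (4) without its last term and with $\lambda$ in place of $\max(\lambda,\gamma)$.*

**Implication of the theorem.** Under the hypotheses of Zheng et al., with known noise rates and $\epsilon>0$, take $t=\epsilon$. Then (3) reads $C(30\epsilon/a)^\lambda+3/(n\epsilon^2)$. As $n\to\infty$ this is their bound $C[O(\epsilon)]^\lambda$, now for all mistakes. The theorem also covers classifiers that are arbitrarily wrong on a small set, or arbitrarily overconfident. The terms in $n$ are the cost of learning the calibration and the noise rates.

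#### 2.2.1 Proof of Theorem 1

**Preliminary lemmata.** Lemma 1 shows that the recalibrated confidence seldom lands on the wrong side of a given level. Lemma 2 finds a large, nearly pure top set for each class. Lemma 3 shows that the selected top set is almost as good. All three hold for every $K$.

Let $S_m$ be the partial sums of independent centered Bernoulli variables, with $S_0=0$. By Hoeffding's lemma, $\exp(4sS_m-2s^2m)$ is a supermartingale. Ville's maximal inequality therefore gives, for $s,w,m_0>0$,

$$
\Pr[\exists m:S_m\ge sm/2+w]\le e^{-4sw},\qquad
\Pr[\exists m\ge m_0:|S_m|\ge sm]\le2e^{-2s^2m_0}.\tag{5}
$$

The second bound follows from the first, applied to $\pm S_m$ with $w=sm_0/2$.

Fix a class $j$, a scale $t>0$ and a finite nonrandom set of levels $\Theta$. Write $G_i=g_j(f_j(x_i))$ and $Q_i=\hat q_j(x_i)$. Call $i$ *misplaced* if $e_j(x_i)>2t$, or if for some $\theta\in\Theta$,

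$$
(G_i\le\theta\ \text{ and }\ Q_i\ge\theta+2t)\quad\text{or}\quad(G_i\ge\theta\ \text{ and }\ Q_i\le\theta-2t).
$$

**Lemma 1.** *The expected fraction of misplaced indices is at most $\frac5t\mathbb E(e_j-t)_++\frac{|\Theta|}{nt^2}$.*

*Proof.* Condition on the features, and sort them by decreasing $f_j$, breaking ties by index. Put $Y_i=\mathbf 1\{\tilde y_i=j\}$ and $q_i=\tilde\eta_j(x_i)$. Let $r_i^\pm=(\pm(q_i-G_i)-t)_+$, so that $r_i:=r_i^++r_i^-=(e_j(x_i)-t)_+$.

Fix $\theta$. Both $U=\{i:Q_i\ge\theta+2t\}$ and $V=\{i:G_i>\theta\}$ are top sets. If $I_\theta=U\setminus V$ is nonempty, then $V\subset U$, and $I_\theta$ is an interval that starts just after $V$. Its starting position does not depend on the labels.

For small $\delta>0$, both $Q+\delta\mathbf 1_V$ and $Q-\delta\mathbf 1_U$ are nondecreasing functions of $f_j$. Optimality of $Q$ gives $\sum_V(Y_i-Q_i)\le0\le\sum_U(Y_i-Q_i)$. Hence $\sum_{I_\theta}(Y_i-Q_i)\ge0$. On $I_\theta$ we have $Q_i\ge G_i+2t\ge q_i+t-r_i^+$, and so

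$$
\sum_{I_\theta}(Y_i-q_i)\ge t|I_\theta|-\sum_{I_\theta}r_i^+.
$$

Let $W_\theta=\max_{m\ge0}(S_m-tm/2)$, where $S_m$ sums $Y_i-q_i$ over the first $m$ positions after $V$. By (5), $\mathbb EW_\theta\le1/(4t)$. The last display gives

$$
|I_\theta|\le\frac2t\Big(W_\theta+\sum_{I_\theta}r_i^+\Big).
$$

Choose a minimal subfamily of the intervals $I_\theta$ with the same union. It covers no index more than twice, because among three intervals with a common point, one lies in the union of the other two. Summing over this subfamily yields

$$
\mathbb E\Big|\bigcup_\theta I_\theta\Big|\le\frac2t\sum_{\theta\in\Theta}\mathbb EW_\theta+\frac4t\sum_ir_i^+\le\frac{|\Theta|}{2t^2}+\frac4t\sum_ir_i^+.
$$

Reversing the order and replacing $Y_i$ by $1-Y_i$ gives the same bound for the other direction, with $r_i^-$ in place of $r_i^+$. Finally, $e_j(x_i)>2t$ implies $r_i>t$, which holds for at most $\sum_ir_i/t$ indices. Add the three counts and average over the features. ∎

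**Lemma 2.** *Let $t\le1/3$ and $L>0$ satisfy $\psi(t)\ge2A(t)+2L/(nt^2)$. With probability at least $1-2Ke^{-2L/(3t)}$ over the features, every class $j$ has a top set $V_j$ with*

$$
|V_j|\ge L/t^2\quad\text{and}\quad\bar F_j(V_j)\ge\tau_{jj}-8t.
$$

*Proof.* Let $B=\{x:g_j(f_j(x))\ge\tau_{jj}-3t\}$, $\beta=\Pr(B)$ and $V_j=\{i:x_i\in B\}$. Since $\Pr[e_j>2t]\le A(t)$,

$$
\beta\ge\psi(t)-A(t)\ge A(t)+\frac{2L}{nt^2}.
$$

The variables $r_i=(e_j(x_i)-t)_+$ lie in $[0,1]$ and have mean at most $tA(t)\le t\beta$. Chernoff's bounds give

$$
\Pr[|V_j|<n\beta/2]\le e^{-n\beta/8},\qquad\Pr\Big[\sum_{i\le n}r_i>2nt\beta\Big]\le e^{-nt\beta/3}.
$$

Both are at most $e^{-2L/(3t)}$. Outside these events, $|V_j|\ge L/t^2$, and the average of $r_i$ over $V_j$ is at most $4t$. Each $i\in V_j$ has $\tilde\eta_j(x_i)\ge\tau_{jj}-4t-r_i$, so $\bar F_j(V_j)\ge\tau_{jj}-8t$. A union bound over $j$ finishes the proof. ∎

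**Lemma 3.** *If $a>0$ and $t$ is admissible, then with probability at least $1-1/n$,*

$$
|\hat\tau_{jj}-\tau_{jj}|\le11t\quad\text{and}\quad|\hat\tau_{jk}-\tau_{jk}|\le11t/a\qquad\text{for all }j,k.\tag{6}
$$

*Proof.* We may assume $t\le1/3$, since otherwise (6) is trivial. Given the features, there are at most $Kn$ nonempty top sets. By (5), all of them satisfy $|F_k(U)-\bar F_k(U)|\le b(U)$ for all $k$, except with probability $2K^2ne^{-2\ell}=1/(2n)$. Lemma 2 with $L=\ell$ fails with probability at most $2Ke^{-2\ell}\le1/(2n)$.

Suppose neither failure occurs. Then $b(V_j)\le t$, and

$$
\bar F_j(U_j)-b(U_j)\ge F_j(U_j)-2b(U_j)\ge F_j(V_j)-2b(V_j)\ge\tau_{jj}-11t.
$$

Thus $\delta_j:=\tau_{jj}-\bar F_j(U_j)$ satisfies $\delta_j+b(U_j)\le11t$. Let $w$ be the average of $\eta(x_i)$ over $U_j$. Then

$$
\delta_j=\sum_{l\ne j}w_l(\tau_{jj}-\tau_{lj})\ge a(1-w_j)\ge0,\qquad|\bar F_k(U_j)-\tau_{jk}|\le1-w_j\le\delta_j/a.\tag{7}
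$$

Adding the sampling error $b(U_j)$ and using $a\le1$ gives (6). ∎

**Proof of Theorem 1 using the lemmata.** Let $\Delta=(1+\tau_{11}-\tau_{00})/2$. Then $\tilde\eta_1-\Delta=a(\eta_1-\frac12)$, whose absolute value is $a\mu/2$. On the event (6), $|\hat\Delta-\Delta|\le11t$. If $T$ is known, this holds surely for every $t$.

Apply Lemma 1 to class $1$ with $\Theta=\{\Delta-13t,\Delta+13t\}$. Suppose that (6) holds, that $\mu(x_i)>30t/a$, and that $i$ is not misplaced.

*Case 1: $h^*(x_i)=0$.* Here $\tilde\eta_1(x_i)<\Delta-15t$, so $G_i<\Delta-13t$. Hence $Q_i<\Delta-11t\le\hat\Delta$, and $\hat y_i=0$.

*Case 2: $h^*(x_i)=1$.* Here $G_i>\Delta+13t$. Hence $Q_i>\Delta+11t\ge\hat\Delta$, and $\hat y_i=1$.

Therefore $\mathrm{Err}\le M(30t/a)+5A(t)+2/(nt^2)+1/n$, which implies (3).

For (4) we may assume $\epsilon\le a$. Set $t=as$, where

$$
s=\frac4c\max\Big\{\Big(\frac\epsilon a\Big)^{\frac p{p+\lambda}},\ \Big(\frac1{na^2}\Big)^{\frac1{2+\lambda}},\ \Big(\frac{2^{1/p}\epsilon}a\Big)^{\frac p{p+\gamma}},\ \Big(\frac{2\ell}{na^2}\Big)^{\frac1{2+\gamma}}\Big\}.
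$$

It suffices to show $\mathrm{Err}\lesssim s^\lambda$, which is trivial if $s>1$. Otherwise, the identity $\tau_{jj}-\tilde\eta_j=a(1-\eta_j)$ gives $\psi(t)\ge cs^\gamma/2$. The last two entries of the maximum make each term on the right of (1) at most $cs^\gamma/4$, so $t$ is admissible. The first two entries give $A(t)\le s^\lambda$ and $1/(nt^2)\le s^\lambda$. Now (3) gives $\mathrm{Err}\le(30^\lambda C+8)s^\lambda$. For known $T$, let $s$ be the maximum of the first two entries. ∎

**Remark 1.** The rules of Zheng et al. have no such guarantee. Take $\tau_{01}=0$, $\tau_{10}=0.4$ and $f=\tilde\eta$. Put half of the mass at $\eta_1=0.75$ and split the rest between $\eta_1=0$ and $\eta_1=1$. On the first half, the wrong label $0$ appears with probability $0.55$. Its confidence exceeds their threshold $0.3$. It is also the top prediction, so their likelihood ratio test keeps it. At least $27.5\%$ of the labels remain wrong, although $\epsilon=0$.

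### 2.3 Multiclass Setting

With three classes, the confidence of a label no longer determines whether it is correct. Even without noise, the first label is correct at $\eta=(0.4,0.3,0.3)$ and wrong at $(0.4,0.6,0)$. We therefore use the whole vector $\hat q$. Minimizing over probability vectors $v$, set

$$
\hat v(x_i)\in\arg\min_v\|\hat T^\top v-\hat q(x_i)\|_\infty,\qquad\hat y_i=\arg\max_j\hat v_j(x_i).\tag{8}
$$

Assume that $T$ is invertible. Let $\kappa$ be the smallest constant such that $\max_{j,k}(v_j-v_k)\le\kappa\|T^\top v\|_\infty$ whenever $\sum_jv_j=0$. The vector $(1,-1,0,\dots,0)$ shows that $\kappa\ge2$. For uniform flipping and pair flipping with $a>0$, we have $\kappa\le2/a$ for every $K$.

With $d$ as in the introduction, define

$$
R_1=\epsilon^{\frac{p\lambda}{p+\lambda}},\qquad R_2=\Big(\frac Kn\Big)^{\frac\lambda{d+\lambda}},\qquad R_3=(K^{1/p}\epsilon)^{\frac{p\lambda}{p+\gamma}},\qquad R_4=\Big(\frac Kn\Big)^{\frac\lambda{2+\gamma}}.
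$$

**Theorem 2.** *Let $K\ge3$, let $T$ be invertible, and use rule (8).*

*(a) If $T$ is known, then for all $t\in(0,1]$,*

$$
\mathrm{Err}\le M(10\kappa t)+5A(t)+\frac{2K}{nt^3}.
$$

*Under Assumptions 1 and 2, $\mathrm{Err}\lesssim R_1+R_2$.*

*(b) If $T$ is unknown and $a>0$, then for all admissible $t$,*

$$
\mathrm{Err}\le M(32\kappa t/a)+5A(t)+\frac{3K}{nt^3}.
$$

*Under Assumptions 1–3, $\mathrm{Err}\lesssim R_1+R_2+R_3+\ell^{\lambda/(2+\gamma)}R_4$.*

*The hidden constants depend only on $C,\lambda,\kappa$, and in (b) also on $c,a$.*

The proof is in Appendix A. No term like $\Psi$ appears, because rule (8) can return a label that is neither the observed one nor the classifier's top prediction.

### 2.4 Tightness of the Bound

Let $\mathcal P_\gamma$ be the set of triples $(D,T,f)$ on the feature space $\mathbb N$ that satisfy Assumptions 1–3 with $C=1$, $c=1/4$, $a\ge1/2$ and $\kappa\le4$. The procedures below may be randomized. They may use $f$, the sample, the law of $x$, and all parameters of the class.

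**Theorem 3.** *Let $K\ge2$, $n\ge1$, $\epsilon\ge0$, $p\in[1,\infty]$, $\lambda>0$ and $\gamma\ge0$.*

*(a) Every procedure, even if it is given $T$, has $\sup_{\mathcal P_\gamma}\mathrm{Err}\gtrsim\min(1,R_1+R_2)$.*

*(b) Every procedure that is not given $T$ has $\sup_{\mathcal P_\gamma}\mathrm{Err}\gtrsim\min(1,R_1+R_2+R_3+R_4)$.*

*The constants depend only on $\lambda$ and $\gamma$. The terms $R_1$ and $R_3$ remain when each $g_j$ is required to be the identity.*

The proof is in Appendix B.

**Discussion.** For known $T$, the upper and lower bounds agree in $\epsilon$, $n$ and $K$ simultaneously.

For fixed $K$ and finite $p$, not knowing $T$ worsens the exponent of $\epsilon$ exactly when $\gamma>\lambda$. The classifier's errors can then hide the few examples that reveal the noise rates. In the worst case, no number of further noisy labels repairs this. The effect disappears at $p=\infty$, where the exponent is $\lambda$ either way.

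Correction is also strictly harder with three classes than with two. With two classes, the calibration has to be learned at one confidence level. With three, the decision boundary crosses a whole range of levels, and the calibration has to be learned at each of them.

## 3. The Algorithm: Rank-Based Label Correction

The rules of Section 2 give the following procedure.

> **Procedure 1: Rank-Correction**
>
> **Input:** the data $(x_i,\tilde y_i)_{i\le n}$ and the classifier $f$.
> **Output:** the labels $\hat y_1,\dots,\hat y_n$.
>
> 1. For each class $j$, sort the data by $f_j$.
> 2. Compute $\hat q_j$ by pooling adjacent violators.
> 3. Scan the top sets to find $U_j$, and take its label frequencies as row $j$ of $\hat T$.
> 4. Apply (2) if $K=2$, and (8) otherwise.

Steps 1–3 take $O(Kn\log n+K^2)$ time. Rule (8) is one linear program in $K+1$ variables per datum. The scale $t$ appears only in the analysis, so the procedure attains the best admissible bound automatically.

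The procedure misses the lower bound only by the factor $\ell^{\lambda/(2+\gamma)}$ on $R_4$. The next theorem accounts for this factor.

**Theorem 4.** *(a) Suppose that $T$ is invertible and that Assumptions 1–3 hold with known $\epsilon,p,\lambda,\gamma,c$. In Step 3, maximize $F_j(U)$ over the top sets of at least a suitable size. Then, with constants as in Theorem 2(b),*

$$
\mathrm{Err}\lesssim R_1+R_2+R_3+(\log2K)^{\lambda/(2+\gamma)}R_4.
$$

*Hence, for fixed $K$, the minimax error over $\mathcal P_\gamma$ has order $\min(1,R_1+R_2+R_3+R_4)$.*

*(b) Fix $K$, let $\epsilon=0$, and suppose $2+\gamma>d+\lambda$. If a procedure that is not given $T$ attains the optimal rate $O(n^{-\lambda/(d+\lambda)})$ over $\mathcal P_0$, then for all large $n$,*

$$
\sup_{\mathcal P_\gamma}\mathrm{Err}\gtrsim(\log n/n)^{\lambda/(2+\gamma)}.
$$

The proof is in Appendix C. The minimum-size selection in (a) is the one used by de Juan et al. (2026). Procedure 1 satisfies the premise of (b) and matches its conclusion. When $2+\gamma<d+\lambda$, its logarithmic term is of lower order than $R_2$.

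### 3.1 Training Deep Nets with Rank-Correction

The theorems require $f$ to be independent of the labels being corrected. To arrange this, split the data in half, train a network on each half, and use it to correct the other half. The bounds then hold conditionally on each trained network.

Let $\mathcal E=\mathbb E\,\mathrm{KL}(\tilde\eta(x)\,\|\,f(x))$ be the network's excess cross-entropy on noisy labels. By Pinsker's inequality, Assumption 2 holds with $p=2$ and $\epsilon^2=2\mathcal E$. For fixed $K$, the network therefore contributes

$$
O\big(\mathcal E^{\lambda/(2+\max(\lambda,\gamma))}\big)
$$

to the correction error. The guarantee is thus expressed through the loss that training tries to minimize.

## 4. Conclusion

We determined how accurately labels can be corrected from an imperfect, uncalibrated noisy classifier, with or without the transition matrix. The minimax rate is exact for fixed $K$. For growing $K$, a power of $\log K$ remains in one term. We have not run experiments. For $K\ge3$, miscalibration that mixes the coordinates of $f$ is counted in $\epsilon$ and is not removed. Repeated correction and feature-dependent noise are not covered.

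# Supplementary Material

Throughout, the classes are numbered $1,\dots,K$.

## A. Proof of Theorem 2

Apply Lemma 1 to every class with $\Theta=\{0,t,2t,\dots\}\cap[0,1]$, so that $|\Theta|\le2/t$. The expected fraction of indices misplaced for some class is at most $5A(t)+2K/(nt^3)$.

If $Q_i>G_i+3t$, then $i$ is misplaced at the level $t\lceil G_i/t\rceil$, which lies in $\Theta$ because $Q_i\le1$. If $Q_i<G_i-3t$, then $i$ is misplaced at the level $t\lfloor G_i/t\rfloor$. An index that is misplaced for no class also has $e_j(x_i)\le2t$ for all $j$. It therefore satisfies

$$
\|\hat q(x_i)-\tilde\eta(x_i)\|_\infty\le5t.\tag{9}
$$

Let $\zeta=\max_{j,k}|\hat\tau_{jk}-\tau_{jk}|$. Every probability vector $v$ has $\|(\hat T-T)^\top v\|_\infty\le\zeta$. At an index satisfying (9), the definition of $\hat v$ gives

$$
\|\hat T^\top\hat v-\hat q\|_\infty\le\|\hat T^\top\eta-\hat q\|_\infty\le\zeta+5t.
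$$

By the triangle inequality, $\|T^\top(\hat v-\eta)\|_\infty\le2\zeta+10t$. If $\hat y_i=k$ differs from $h=h^*(x_i)$, then $\hat v_k\ge\hat v_h$, and so

$$
\mu(x_i)\le\eta_h-\eta_k\le(\hat v-\eta)_k-(\hat v-\eta)_h\le\kappa(2\zeta+10t).
$$

In (a), $\zeta=0$. In (b), Lemma 3 gives $2\zeta+10t\le32t/a$, except with probability $1/n\le K/(nt^3)$. This proves both explicit bounds.

For the rate in (a), take $t=\max(R_1,R_2)^{1/\lambda}$. For the rate in (b), take

$$
t=\frac4c\max\big\{R_1,R_2,R_3,\ell^{\lambda/(2+\gamma)}R_4\big\}^{1/\lambda}.\tag{10}
$$

If $t>1$, the claim $\mathrm{Err}\lesssim t^\lambda$ is trivial. Otherwise $A(t)\le t^\lambda$ and $K/(nt^d)\le t^\lambda$. Under (10), each term on the right of (1) is at most $ct^\gamma/(2K)$, so $t$ is admissible. In both cases $\mathrm{Err}\lesssim t^\lambda$. ∎

**Remark 2.** The one-sided multiclass theorem of Zheng et al. does not assume invertibility, and it also extends to ranks. When $\tilde y=h^*(x)$, their threshold is at most $\tilde\eta_{\tilde y}(x)-\tau_{\tilde y\tilde y}\mu(x)$. By (9), the probability that a label is correct and $\hat q_{\tilde y}$ falls below that threshold is at most $M(5t/\min_j\tau_{jj})+5A(t)+2K/(nt^3)$.

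## B. Proof of Theorem 3

We use the following form of Le Cam's bound. Consider two models, or mixtures of models, that give the procedure the same side information but assign different correct labels to a point $z$. Suppose the two laws of the sample, given $x_i=z$, are within total variation distance $1/2$. Then the two conditional error probabilities at index $i$ average at least $1/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

It is enough to treat each $R_m$ separately. If $\epsilon=0$, there is nothing to prove for $R_1$ and $R_3$.

### Known matrix

Let $T=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$, for which $a=1/2$ and $\kappa=4$. For the term $R_m$ with $m\in\{1,2\}$, put $t=0.1\min(1,R_m)^{1/\lambda}$.

Take $N$ points $z$, each of mass $w=t^\lambda/(2N)$. Each has a level $u_z\in[0.4,0.5]$, a sign $\sigma_z$, and an ordered triple of classes on which

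$$
\eta(z)=\big(u_z+\sigma_zt/2,\ \ u_z-\sigma_zt/2,\ \ 1-2u_z\big).
$$

When $u_z=1/2$, only two classes are needed. Divide the remaining mass equally among $K$ pure points, one with $\eta_j=1$ for each $j$. The $N$ points have margin $t$, and each pure point has mass at least $1/(2K)$. Hence Assumptions 1 and 3 hold. Let $f$ be the noisy conditional probability obtained by setting every $\sigma_z$ to zero.

Flipping $\sigma_z$ changes $h^*(z)$. The two clean label laws at $z$ have $\chi^2$ divergence at most $2t^2/0.35\le6t^2$, and noise cannot increase it. Given $x_i=z$, the two sample laws therefore have Kullback–Leibler divergence at most $6t^2(1+nw)$. This is at most $1/2$ provided that

$$
nwt^2\le1/14.\tag{11}
$$

Averaging over uniform signs then gives $\sup\mathrm{Err}\ge Nw/4=t^\lambda/8$. It remains to arrange (11) and Assumption 2.

*The term $R_1$.* Set every $u_z=1/2$, and take $N$ large enough for (11). With identity maps $g_j$, the error is $t/4$ in two coordinates, on a set of mass $t^\lambda/2$. Thus $\sum_j\mathbb Ee_j^p\le t^{p+\lambda}\le\epsilon^p$. For $p=\infty$, use $t\le\epsilon$.

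*The term $R_2$ for $K=2$.* Take $N=1$ and $u_z=1/2$. Then $nwt^2\le0.01$. For either sign, $\tilde\eta_j$ is a nondecreasing function of $f_j$, so Assumption 2 holds with zero error.

*The term $R_2$ for $K\ge3$.* Form $\lfloor K/3\rfloor\ge K/5$ disjoint triples of classes. Give each triple one point at each level $0.4,\ 0.4+t,\ 0.4+2t,\dots$ below $0.5$. Then $N\ge K/(50t)$, and

$$
nwt^2\le25nt^{\lambda+3}/K\le0.025.
$$

The levels are $t$ apart and each perturbation has size $t/2$. Hence, for every choice of signs, $\tilde\eta_j$ is a nondecreasing function of $f_j$. Again Assumption 2 holds with zero error. This proves (a).

### Unknown matrix

Choose $t_*\in(0,1/32]$ with $(1-16t_*)^\lambda\ge5/8$. For $0<t\le t_*$, put

$$
\omega=t^\lambda/4,\qquad\pi=(8t)^\gamma/(4K).
$$

We construct hypotheses $H_0$ and $H_1$. In both, the noise only exchanges classes $1$ and $2$, and $\tau_{21}=1/4$. Under $H_0$ we set $\tau_{11}=3/4$, and under $H_1$ we set $\tau_{11}=3/4+2t$. Both matrices have $a\ge1/2$. The nontrivial block of $T^\top$ has determinant at least $1/2$, and each row of its adjugate has absolute sum $1$. Hence $\|v\|_\infty\le2\|T^\top v\|_\infty$, and $\kappa\le4$.

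At a point where $\eta$ is supported on $\{1,2\}$, we specify $q=\tilde\eta_1$. This determines $\eta_1=(q-\frac14)/(\tau_{11}-\frac14)$.

A point $z^\circ$ has mass $\omega$ and $q=1/2+t/2$ under both hypotheses. Under $H_0$ its correct label is $1$, with margin $2t$. Under $H_1$ its correct label is $2$, with margin $2t/(1+4t)\ge t$.

Split the remaining mass equally into $K$ groups, each of mass at least $3/(4K)$. For $j\ge2$, group $j$ is one pure point of class $j$. Group $1$ consists of $N$ pairs of points, each point of mass $\pi/N$, and one further point carrying the rest of the group's mass.

- Under $H_0$, all of group $1$ has $q=3/4$, and so is pure.
- Under $H_1$, one point of each pair has $q=3/4+2t$ and the other has $q=3/4-2t$. The further point has $q=3/4$.

Under $H_0$, every point except $z^\circ$ is pure, so Assumptions 1 and 3 hold. Under $H_1$, group $1$ has $\eta_1\ge1-8t$ throughout, and $\eta_1=1$ on mass $\pi$. These facts give Assumption 3 at scales $s\ge8t$ and $s<8t$, respectively. For Assumption 1, we have $M(s)=0$ for $s<t$, $M(s)\le\omega$ for $s<1-16t$, and $M(s)\le\omega+(1-\omega)/2\le5/8$ for $s<1$. Hence $M(s)\le s^\lambda$ for all $s$.

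Le Cam's bound at $z^\circ$ gives $\sup\mathrm{Err}\ge\omega/4$, once we choose a common $f$ satisfying Assumption 2 and make the sample laws close.

*The term $R_3$.* Let $f$ be the noisy conditional probability under $H_0$, and let $t=\min(t_*,R_3^{1/\lambda}/8)$. Under $H_1$, with identity maps $g_j$,

$$
\sum_j\mathbb Ee_j^p=4\pi(2t)^p\le(8t)^{p+\gamma}/K\le\epsilon^p.
$$

For $p=\infty$, use $2t\le\epsilon$. Now orient the pairs independently and uniformly. If the features visit no pair twice, the labels have the same conditional law under this mixture as under $H_0$. The total variation distance is therefore at most $n^2/N$, also given $x_i=z^\circ$. Take $N=2n^2$.

*The term $R_4$.* Let $N=1$, and let $f$ be the noisy conditional probability under $H_1$. Passing to $H_0$ merges three adjacent values of $\tilde\eta_1$ and three adjacent values of $\tilde\eta_2$, and changes nothing else. Hence Assumption 2 holds with zero error under both hypotheses. Let $P_1,P_0$ be the sample laws given $x_i=z^\circ$. Bounding each label's divergence by its $\chi^2$ divergence gives

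$$
\mathrm{KL}(P_1\|P_0)\le n\cdot2\pi\cdot\frac{(2t)^2}{3/16}\le\frac{11\cdot8^\gamma\,nt^{2+\gamma}}K.\tag{12}
$$

This is at most $1/2$ when $t$ is a small constant multiple of $\min(1,R_4)^{1/\lambda}$. Together with (a), this proves (b). ∎

## C. Proof of Theorem 4

**Part (a).** Let $L=\log(2K)$, and define $t$ by (10) with $L$ in place of $\ell$. We must show $\mathrm{Err}\lesssim t^\lambda$, so we may assume $t\le1/3$. As in Appendix A, we have $A(t)\le t^\lambda$ and $K/(nt^d)\le t^\lambda$, and the hypothesis of Lemma 2 holds. In particular $L/t^2\le n$. Let $U_j$ maximize $F_j(U)$ among the top sets of class $j$ with $|U|\ge L/t^2$.

The event $\mathcal V$ of Lemma 2 fails with probability at most

$$
(2K)^{1-2/(3t)}\le4^{1-2/(3t)}\lesssim t^\lambda.
$$

Let $Z$ be the largest value of $|F_k(U)-\bar F_k(U)|$ over all $k$ and all top sets of size at least $L/t^2$. Put $t_m=2^mt$ for $m\ge0$. By (5),

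$$
\Pr[Z>t_m\mid x_1,\dots,x_n]\le2K^2e^{-2L4^m}\le16^{1-4^m}.
$$

On $\mathcal V$, comparing $U_j$ with $V_j$ gives $\delta_j=\tau_{jj}-\bar F_j(U_j)\le8t+2Z$. If also $Z\le t_m$, then $\delta_j+Z\le11t_m$. By (7), the bounds (6) then hold at scale $t_m$.

Let $\rho=32\kappa/a$, and consider an index with $\rho t_m<\mu(x_i)\le2\rho t_m$. This requires $t_m\le1$. By the proofs of Theorems 1 and 2, its output is wrong only if $\mathcal V$ fails, or $Z>t_m$, or the index is misplaced at scale $t_m$. Therefore

$$
\mathrm{Err}\le\Pr(\mathcal V^c)+M(\rho t)+\sum_{m\ge0}\Big[16^{1-4^m}M(2\rho t_m)+5A(t_m)+\frac{2K}{nt_m^d}\Big].
$$

Since $A(t_m)\le2^{-m}A(t)$ and $M(2\rho t_m)\le C(2^{m+1}\rho t)^\lambda$, the right side is $O(t^\lambda)$. The minimax statement follows from Theorem 3.

**Part (b).** Use the construction for $R_4$ with $t=(\alpha\log n/n)^{1/(2+\gamma)}$, where $\alpha>0$ is a constant chosen below. For large $n$, we have $H_0\in\mathcal P_0$ and $H_1\in\mathcal P_\gamma$.

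Let $J$ be a uniform index. Let $P_0,P_1$ be the joint laws of $J$, the sample and the output, given $x_J=z^\circ$. Let $E=\{\hat y_J=2\}$, and put

$$
\beta=\frac\lambda{d+\lambda}-\frac\lambda{2+\gamma}>0.
$$

Under $H_0$, we have $\omega P_0(E)\le\mathrm{Err}=O(n^{-\lambda/(d+\lambda)})$. Hence $P_0(E)\le n^{-\beta}$ for large $n$. Data processing and (12) give

$$
P_1(E)\,\beta\log n-\log2\le\mathrm{KL}(P_1\|P_0)\le11\cdot8^\gamma\alpha\log n.
$$

Take $\alpha=\beta/(44\cdot8^\gamma)$. Then $P_1(E)\le1/2$ for large $n$. The correct label of $z^\circ$ under $H_1$ is $2$, so under $H_1$,

$$
\mathrm{Err}\ge\omega/2\gtrsim(\log n/n)^{\lambda/(2+\gamma)}.\qquad∎
$$
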